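# Fully Dynamic Local Search for k-Means with Exactly z Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider k-means clustering with outliers on a data set that changes by insertions and deletions. At every moment we must hold at most k centers, and their cost is measured after discarding exactly z points. A single update can change the optimal cost by an arbitrarily large factor, and known dynamic algorithms for this objective either allow no outliers or discard extra ones.

We give a single-swap local search algorithm that maintains a constant-factor approximation in any metric space and respects both budgets. Its amortized update time is Õ(k+z), and it changes polylogarithmically many centers per update, amortized. The update time is optimal up to logarithmic factors.

## 1. INTRODUCTION

The k-means objective is sensitive to noise, since a few distant points can each claim a center. The usual remedy is to let the algorithm ignore z points of its choice. Gupta, Kumar, Lu, Moseley and Vassilvitskii [12] showed that local search gives a constant-factor approximation for this problem if it may discard O(kz log(nΔ)) points, where Δ is the aspect ratio. They asked whether the excess can be removed, and whether data structures and sketches can make the search and its update steps faster.

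**Clustering with an exact outlier budget.** Krishnaswamy, Li and Sandeep [15] obtained a (53.002+ε)-approximation with no excess by LP rounding. Jiang [13] recently gave a combinatorial (9+ε)-approximation whose running time is roughly quartic in the input size. Both algorithms are static. Rerunning one after each update is slow and may replace every center.

Without outliers, the dynamic problem is well understood. Bhattacharya, Costa and Farokhnejad [2] maintain a constant-factor approximation with Õ(k) update time and Õ(1) *recourse*, that is, center changes per update. With outliers, Guo, Kulkarni, Li and Xian [10] bound the recourse of local search, but they handle only insertions and discard O(z) points.

The method of [2] rests on a dichotomy from [7]: either many centers can be closed cheaply, or all good solutions use nearly the same centers. Outliers break this dichotomy. Two optimal solutions may serve disjoint sets of points even though neither can spare a center. Local search has an obstacle of its own, as its locality gap is unbounded when both budgets are exact [8].

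**Our contributions.** We show that an exact outlier budget can be maintained dynamically. Our algorithm has a constant approximation ratio, Õ(1) amortized recourse and Õ(k+z) amortized update time, and it tolerates an adaptive adversary. For z = 0 and unweighted data these are the guarantees of [2]. The additive z is unavoidable. To our knowledge, polylogarithmic recourse was not known in this setting even with unlimited computation.

There are three main ideas.

1. We cap the cost of a point at λ and raise the cap in rounds. We prove that a poor solution has a swap that either lowers the capped cost or gives a good solution with exactly z outliers.
2. One update changes the capped cost by at most λ. A solution of capped cost B therefore stays useful for about B/λ updates, so we store the result of every round and redo it only when it expires.
3. To pay for this, a round may make only O(B/λ) swaps, however large k is. We show that just two kinds of defect can spread a large error over many tiny swaps, and that both can be repaired incrementally.

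The constants are very large and we have not tried to optimize them. We make no claim about practical performance.

## 2. BACKGROUND

### 2.1 Notation

Points come from a finite metric space (𝒳,d) whose nonzero distances lie in [1,Δ] and can be queried in unit time. Data sets are multisets, and their distinct elements are called *locations*. The data set starts empty and undergoes n updates. We put T = k+z and assume T ≤ n. The notation Õ hides powers of log(nΔ).

Let cost(C;U) be the sum of d(x,C)² over all x ∈ U except the z farthest from C. Let OPT(U) be its minimum over sets of k centers in 𝒳. We write m = |U|−z and sq(X,v) = Σ_{x∈X} d(x,v)². The multiset of points of U within distance r of v is ball(v,r). For a function g on points, g(X) = Σ_{x∈X} g(x).

We also use *phantoms*: artificial points at infinite distance from all other points. A center may be placed on a phantom.

### 2.2 The capped objective

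For a radius ρ, let λ = ρ² and g(x) = min{d(x,C)², λ}. The *capped cost* Φ_λ(C;U) is the sum of all but the z largest values of g. Its minimum over k centers is Φ*_λ(U). The following is immediate.

**FACT 1.** *Inserting a point raises Φ_λ(C;U) by an amount in [0,λ]. As λ grows, Φ_λ does not decrease and Φ_λ/λ does not increase. The same holds for Φ\*_λ. Also Φ_λ ≤ cost, and so Φ\*_λ ≤ OPT.*

A point is *covered* if d(x,C) < ρ. Let Cov be the set of covered points, and J the set of points within 3ρ of C. The *cell* N(a) of a center a consists of the covered points nearest to a, with ties broken arbitrarily. Let loss(a) be the increase in g(U) when a is removed. We call C *short* if cost(C) > 9Φ, where Φ = Φ_λ(C;U).

**FACT 2.** *If C is short, then |J| < m and*

$$\Phi=g(\mathrm{Cov})+\lambda(m-|\mathrm{Cov}|)\ \ge\ g(J)+\lambda .$$

*Moreover, moving a center a to an uncovered point gives capped cost at most Φ + loss(a) − λ.*

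PROOF. If |J| ≥ m, the m nearest points satisfy d(x,C)² ≤ 9g(x), so C is not short. Hence |J| < m, and the formula follows because uncovered points have g = λ. For the last claim, evaluate the new solution on m points that include Cov and the new center. □

## 3. THE ALGORITHM

This section describes the algorithm and proves our main result from a guarantee for one round, Lemma 2. That lemma is proved in Section 4.

**THEOREM 1.** *There is a randomized algorithm that maintains a set C of at most k points of the current data set P such that, with high probability:*

- *after every update, cost(C;P) ≤ c·OPT(P), where c is an absolute constant;*
- *the amortized update time is Õ(k+z);*
- *the amortized recourse is O(log³(nΔ)).*

*The updates may depend on the algorithm's earlier outputs.*

### 3.1 One round of local search

Fix U and ρ, and put ε = 10⁻⁶ and α = 10⁵. We first define the two kinds of defect.

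**Lures.** A point v ∈ U is a *lure* for a location a if r = d(a,v) > 0 and

$$r\le R/10,\qquad |\mathrm{ball}(a,R)|<2W,\qquad\text{where } W=|\mathrm{ball}(v,r/10)|,\quad R=\frac{\rho}{20\sqrt W}.$$

Informally, most points near a are concentrated around v. The definition does not depend on the other centers.

**Inversions.** An *atom* is a nonempty set A ⊆ U of diameter at most ρ/15 whose distance from U∖A exceeds ρ/5. Distinct atoms are disjoint. Let c(A) = min_{v∈A} sq(A,v). An *inversion* is a pair of atoms (A,A′) of equal size such that A contains exactly one center, A′ contains none, and c(A′) < c(A).

Centers carry flags. We call C *e-tidy* for (U,ρ) if:

- its k centers are distinct locations of U;
- flagged centers have no lure, and at most e centers are unflagged;
- some list of at most e atoms contains a member of every inversion.

A round receives a solution that was tidy for earlier data U⁻ and radius ρ/2. A location is *changed* if its multiplicities in U⁻ and U differ. For v ∈ U with d(v,C) ≥ 2ρ, define

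$$\mathrm{val}(v)=\max\{\lambda|X|-\mathrm{sq}(X,v):\ X\subseteq \mathrm{ball}(v,\rho),\ \mathrm{sq}(X,v)\le\Phi\},$$

and let v\* maximize val. If C is short, then v\* exists and val(v\*) ≥ λ.

**Algorithm 1: Round(C, U⁻, U, ρ)**

Let B = Φ_{λ/4}(C;U⁻) and ℓ = min{T, ⌈B/λ⌉}. A center loses its flag whenever it moves. Before every step and every loop iteration, and at the end, test whether cost(C;U) ≤ 10⁵B. If so, stop and declare C *final*.

1. **Snap.** Move each center that is not in U to a nearest point of U.
2. **Sort.** For each atom size, list the atoms with exactly one center as A₁, A₂, … by decreasing c. List those with no center as A′₁, A′₂, … by increasing c. Whenever c(A′ᵢ) < c(Aᵢ), move the center of Aᵢ to the best point of A′ᵢ.
3. **Prune.** While some center has loss at most λ/2, move it to a point farthest from C.
4. **Center.** Call a center a *heavy* if g(N(a)) > ελ. Unflag the heavy centers and a nearest center of each changed location. Then each unflagged center that is not heavy repeatedly jumps to one of its lures, and is flagged when it has none.
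5. **Search.** Repeat Kℓ times, for a large constant K:
   - Take as candidates v\* and Θ(log(nΔ)) points sampled from J with probability proportional to g. Skip the sampling if g(J) = 0.
   - Try every swap of a center for a candidate. If one gives a final solution, make it. Otherwise make the swap of least capped cost, provided it lowers Φ.

**LEMMA 2 (ONE ROUND).** *Suppose that C is e⁻-tidy for (U⁻,ρ/2) and B > 0. Suppose that U differs from U⁻ in h points, that hλ ≤ B, and that Φ\*_λ(U) ≥ B/(2α). Then the round moves, or examines for lures, O(e⁻+h+ℓ) centers, counted with repetition. If its result is not final, then it is O(ℓ)-tidy for (U,ρ), and with high probability its capped cost lies between λ and αΦ\*_λ(U).*

Neither the ratio α nor the new tidiness bound depends on e⁻. This is why errors do not accumulate from round to round.

### 3.2 Handling updates

We next handle a *period* of at most T updates to a multiset U. Let ρ_j = 2^j and λ_j = 4^j.

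The *base* consists of the k locations of largest multiplicity, or all locations if there are fewer. It can be maintained with at most one swap per update. It minimizes Φ₁, and its cost is zero if its capped cost is zero. Otherwise it is 0-tidy for radius 1 with every center flagged, since at that radius there are no lures and all atoms have c = 0.

**Algorithm 2: the stack**

Keep a stack of entries 1, 2, …, of which only the top one is final. Entry j stores a solution C_j, computed for data U_j, and its capped cost B_j = Φ_{λ_j}(C_j;U_j). When entry 1 is built, the current base and data serve as C₀ and U₀.

- *Building entry j.* Let u_j = min{T, ⌊B_{j−1}/(34α²λ_j)⌋}. Let U_j be the current data together with u_j new phantoms. Set C_j = Round(C_{j−1}, U_{j−1}, U_j, ρ_j).
- *Expiry.* Entry j survives u_j updates and expires at the next one. It is then removed, along with all entries above it.
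- *Repair.* At the start of the period and after each update, output the base if the stack is empty and the base has cost zero. Otherwise build entries until the top one is final.
- *Output.* Output the non-phantom centers of the top entry. The i-th point inserted after that entry was built takes the place of its i-th phantom, and inherits the phantom's center if it has one.

**LEMMA 3.** *With high probability, every round meets the hypotheses of Lemma 2 with e⁻+h = O(ℓ). While entry j is on the stack, the current data U satisfies*

$$\frac{B_{j-1}}{4\alpha}\ \le\ \Phi^*_{\lambda_j}(U)\ \le\ 6B_{j-1}.\tag{1}$$

PROOF. We use induction on j. Write B = B_{j−1} and u₀ = 0. For j ≥ 2, the hypothesis of the previous round gives B ≥ Φ\*_{λ_{j−1}}(U_{j−1}) ≥ B_{j−2}/(2α). The sets U_{j−1} and U_j differ in h ≤ 2u_{j−1}+u_j points, so

$$h\lambda_j\le \frac{(16\alpha+1)B}{34\alpha^2}\le \frac B{2\alpha}.$$

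Since also h ≤ 3T, we have h = O(ℓ). The bound B_{j−2} ≤ 2αB gives e⁻ = O(ℓ).

By Lemma 2, or by optimality of the base, B ≤ αΦ\*_{λ_{j−1}}(U_{j−1}). Fact 1 now gives B/(2α) ≤ Φ\*_{λ_j}(U_j) ≤ 5B. While the entry survives, U differs from U_j in at most 2u_j points. As 2u_jλ_j ≤ B/(4α), inequality (1) follows. □

### 3.3 Clustering quality, recourse and running time

**THEOREM 4.** *Suppose that U starts with M locations and undergoes at most T updates. With high probability, Algorithm 2 maintains at most k centers in 𝒳 of cost O(OPT(U)). Its total recourse is O(T log²(nΔ)) and its total time is Õ((M+T)²).*

PROOF. *Quality.* If entry j is final, then cost(C_j;U_j) ≤ 10⁵B_{j−1}. This is finite, so each phantom is an outlier or holds a center. An inserted point inherits that role, and removing points does not raise the cost. By (1), the output costs at most 4·10⁵α·OPT(U).

*Height.* A non-final entry has λ_j ≤ B_j ≤ 5αB_{j−1} = O(nΔ²). Hence the stack has height H = O(log(nΔ)).

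*Recourse.* Suppose j is the lowest entry to expire at some update. Then u_j < T, so B_{j−1}/λ_j = O(u_j+1). By (1) and Fact 1, we have Φ\*_{λ_i}(U)/λ_i = O(u_j+1) for all i ≥ j, both before and after the update. Applying (1) again, every entry that is now removed or built has ℓ = O(u_j+1).

Undoing the old rounds and running the new ones therefore takes O(H(u_j+1)) moves. We charge these to the u_j+1 updates since entry j was built. An update is charged at most once for each j, so it pays O(H²) in total. If the stack was empty before an update, then Φ\*_λ/λ ≤ 1 after it, and rebuilding takes O(H) moves. Base swaps and phantom replacements add O(1) changes per update.

*Time.* For each location v, keep a balanced tree of all locations ordered by distance from v, with subtree sums of multiplicities and of squared distances. Also keep a heap of the centers ordered by distance from v. A data update or a center move then takes Õ(M+T) time. Ball sizes, ball costs and val(v) take Õ(1) time each.

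Each of the following takes Õ(M+T) time.

- Computing all cells and losses, or finding a lure for one center. By Lemma 7, a center makes O(log(nΔ)) jumps.
- Listing the atoms and their costs. Call v *good* if |ball(v,ρ/15)| = |ball(v,ρ/5)|. The small balls of good points are equal or disjoint, and the atoms are exactly those consisting only of good points.
- Evaluating all k swaps for one candidate v. Store the values d(x,C∪{v})² in a balanced tree. For each center, replace the entries of the locations it serves by their second-nearest distances, query the tree, and restore it.

Thus a round, or its undoing, takes Õ(ℓ(M+T)) time. Building the initial structures and stack takes Õ((M+T)²) time, and the charging above bounds the rest. □

### 3.4 Improving the running time

To make M small we use the successive sampling of Mettu and Plaxton [17], rebuilt lazily as in [4]. We include a proof because we need the error to be bounded by the optimum with outliers.

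Each point x of the data set P has a representative φ(x). The point either belongs to a *layer* or is *loose*, in which case φ(x) = x. New points are loose.

To build layer i from the current n_i loose points, sample Θ(k log n) of them uniformly. The ⌈n_i/2⌉ points nearest to the sample form the layer, and each is represented by its nearest sample point. Let ν_i be the largest of these distances.

The *age* of a layer is the number of updates since it was built. At the start of each period, find the first layer i whose age exceeds n_i/8 − T, if there is one. Make the points of that layer and all later layers loose. Then build layers while more than 32T points are loose.

**LEMMA 5.** *The multiset φ(P) has Õ(T) locations and can be maintained in Õ(k) amortized time. With high probability, Σ_{x∈P} d(x,φ(x))² ≤ 256·OPT(P) at all times.*

PROOF. The age of layer i never exceeds n_i/8, so n_{i+1} ≤ 5n_i/8 and there are O(log n) layers. Rebuilding from layer i takes Õ(kn_i) time and follows at least n_i/16 updates. If no layer is dissolved, the work is Õ(kT) for the period.

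When layer i is built, let r be the least radius at which k centers can cover 3n_i/4 of the loose points, and fix such a clustering. With high probability the sample meets each of its clusters of size at least n_i/(4k). Those clusters contain at least n_i/2 points, so ν_i ≤ 2r. Hence every set of k centers is at distance at least ν_i/2 from more than n_i/4 of these points. More than n_i/8 of them remain while the layer exists.

Let D₁ ≥ D₂ ≥ … be the distances of the current points to an optimal solution. There are at least n_i/32 ranks q in (n_i/16, n_i/8], and each has D_q ≥ ν_i/2. So n_iν_i² is at most 128 times the sum of D_q² over these ranks. All these ranks exceed z, and each rank is used by at most two layers. □

PROOF OF THEOREM 1. In each period we run Algorithm 2 on U = φ(P), and let C be its output. An update to P is a single update to U. By Lemma 5 and the inequality (s+t)² ≤ 2s²+2t², we have OPT(U) = O(OPT(P)).

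It remains to move the centers onto current points. Let P′ contain, for each representative, the closest current point that it represents. Each a ∈ C *owns* at most one point of P′, and we output the set C′ of owned points. Whenever d(a,C′) > 2d(a,P′), the center a replaces its owned point by its nearest point of P′.

Owned points are distinct, so a deletion takes a point from at most one center. Each replacement more than halves the distance from a to its owned point. There are therefore O(log(nΔ)) replacements per update or change of C, and each takes Õ(T) time using heaps.

For x ∈ P and a ∈ C we have d(a,P′) ≤ d(a,φ(x)) + d(φ(x),x). Consequently

$$d(x,C')\le 3\,d(\varphi(x),C)+3\,d(x,\varphi(x)).$$

Squaring and summing over the points that C does not discard gives cost(C′;P) = O(OPT(P)). Restarting at a period boundary changes at most 2k centers, so Theorem 4 gives the bounds on time and recourse.

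Finally, every random choice is fresh, and its success is determined when it is made. The union bound thus remains valid for adaptive updates. □

### 3.5 The update time is optimal

The following is a standard hidden-pair argument.

**PROPOSITION 6.** *Let k+z ≥ 3. An algorithm with ratio less than Δ² and success probability 3/4 needs Ω((k+z)²) distance queries on some sequence of k+z+1 insertions.*

PROOF. Insert k+z+1 points, with one uniformly random pair at distance 1 and all other pairs at distance Δ. Then OPT = 1, and a solution costs at least Δ² unless it contains exactly one point of the pair.

Fix the algorithm's random bits and answer Δ to every query. The resulting set of centers separates at most 2/3 of all pairs. To succeed with probability 3/4, the algorithm must therefore query at least 1/12 of the pairs on average. □

## 4. ANALYSIS OF A ROUND

We now prove Lemma 2. We will see that Φ ≤ 4500B throughout the round. Hence C is short whenever the stopping test fails, and Fact 2 applies.

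### 4.1 Lures

**LEMMA 7.** *If v₁ is a lure for a and v₂ is a lure for v₁, then d(v₁,v₂) ≤ d(a,v₁)/9.*

PROOF. Let rᵢ, Wᵢ, Rᵢ be the parameters of the two lures, and let Aᵢ = ball(vᵢ,rᵢ/10). If W₂ ≤ W₁, both sets lie in ball(v₁,R₂), which has fewer than 2W₂ points. If W₂ > W₁, both lie in ball(a,R₁), which has fewer than 2W₁ points. In either case A₁ and A₂ intersect, so r₂ ≤ r₁/10 + r₂/10. □

A center with no lure is a good center for any tight cluster that dominates its neighborhood.

**LEMMA 8.** *Suppose a has no lure. Let X ⊆ U have W ≥ 1 points, let v ∈ U, and put R₀ = ρ/(18√W). If |ball(a,R₀)| ≤ 1.1W and W·d(a,v)² ≤ 10⁻⁵λ, then sq(X,a) ≤ 2002·sq(X,v).*

PROOF. Let r = d(a,v). Since sq(X,a) ≤ 2sq(X,v)+2Wr², we may assume Wr² > 1000·sq(X,v). Then r > 0, and fewer than W/10 points of X lie outside ball(v,r/10).

That ball is contained in ball(a,R₀), so its size W′ lies in [0.9W, 1.1W]. The radius R = ρ/(20√W′) thus satisfies 10r ≤ R ≤ R₀, and |ball(a,R)| < 2W′. So v is a lure for a, a contradiction. □

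### 4.2 Restoring tidiness

**LEMMA 9.** *Steps 1–4 move or examine O(e⁻+h+ℓ) centers. Unless the round stops, they produce an e₀-tidy solution with Φ ≤ 4500B, where e₀ = 500B/(ελ).*

PROOF. Each step handles at most k centers, as we check below for Prune. It therefore suffices to bound each count by O(e⁻+h+B/λ).

*Snap.* Initially Φ ≤ 4B+hλ ≤ 5B. At most h centers move, and the distance from any point of U to C at most doubles. Now Φ ≤ 20B.

*Sort.* This step leaves no inversion. Define ĝ(x) = g(x) if d(x,C) ≤ ρ/5, and ĝ(x) = λ otherwise, so that g ≤ ĝ ≤ 25g. Each move lowers ĝ(U). It also preserves the number of points within ρ/5 of C, which is less than m. The sum of the m smallest values of ĝ thus equals ĝ(U)−λz and does not increase. Now Φ ≤ 500B.

The moves correspond to disjoint inversions (A,A′), which we count in four groups.

- At most 72000B/λ have c(A) > (ρ/60)², since g(A) ≥ c(A) and g(Cov) ≤ 20B before the step.
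- At most h have a member within ρ/10 of a changed location, since atoms are more than ρ/5 apart.
- At most h have a member that received a center in Snap.
- In the remaining pairs, both members have diameter at most ρ/30. They were atoms for (U⁻,ρ/2), with the same sizes, costs and numbers of centers. These pairs were inversions of the input, so there are at most e⁻ of them.

*Prune.* By Fact 2 each move lowers Φ by at least λ/2, so there are at most 1000B/λ moves. A moved center lands more than 3ρ from all other centers and is never pruned again. At the end every loss exceeds λ/2, so the centers are distinct. Every inversion has a member containing an endpoint of one of these moves.

*Center.* Consider a center a that is not heavy and has a lure with parameters r, W, R. If another center were within 2R of a, then

$$\mathrm{loss}(a)\le\sum_{x\in N(a)}(d(x,a)+2R)^2\le 2W\cdot 9R^2+9g(N(a))<\lambda/2 .$$

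So all other centers are more than 2R away, and a is the unique nearest center of every location within R of a. In particular

$$W(0.9r)^2\le g(N(a))\le\varepsilon\lambda,\tag{2}$$

which implies r ≤ R/20.

Suppose a kept its flag. Then a has not moved, and no changed location lies within R of it. The lure was therefore also a lure for (U⁻,ρ/2), with radius R/2, contradicting the flag. Thus the centers that keep their flags have no lure. The centers examined are among the e⁻ initially unflagged ones, those moved in steps 1–3, and h others.

By Lemma 7, a moves a total distance of at most 9r/8 < R/8. The centers stay distinct, and none enters or leaves an atom. We bound the cost of N(a) from the new position, treating points inside and outside ball(a,R) separately and using (2):

$$2g(N(a))+4W(9r/8)^2+g(N(a))/32\le 9g(N(a)).$$

Now Φ ≤ 4500B. Only heavy centers remain unflagged, and there are at most e₀ of them. □

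### 4.3 Swap pairs and capture

The next lemma is the core of the analysis. The usual guarantee is that a swap removes about a 1/k fraction of the cost. For tidy solutions, k is replaced by a quantity that can be much smaller.

**LEMMA 10.** *Let C be short and e-tidy, with Φ > αΦ\*_λ. Put*

$$E=\min\Big\{k,\ \frac{4\Phi}{\varepsilon\lambda}+3e\Big\},\qquad \tau=\frac{\Phi}{10E}.$$

*Call a swap* successful *if its result C′ has Φ_λ(C′) ≤ Φ−τ or cost(C′) ≤ 4Φ. Then either v\* takes part in a successful swap, or a single sample does so with probability at least 1/40.*

We prove this here and in Section 4.4. **Assume throughout that no swap with v\* is successful.**

**Certificates.** A swap is successful if some Y ⊆ U can be served by C′ at a cost y with

$$y\le4\Phi\qquad\text{and}\qquad y+\lambda(m-|Y|)\le\Phi-\tau.\tag{3}$$

Indeed, if |Y| ≥ m then cost(C′) ≤ y. Otherwise the second inequality bounds Φ_λ(C′). To evaluate that inequality, price each point outside Y at λ. By Fact 2, the choice C′ = C and Y = Cov gives exactly Φ.

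**The comparison solution.** Move each center of an optimal capped solution to its nearest point of U. The result C\* has capped cost Φ′ ≤ 4Φ\*_λ < 4Φ/α. Let f(x) = d(x,C\*)², and let I consist of the points with f(x) < λ among the m points that C\* keeps. Then

$$\Phi'=f(I)+\lambda(m-|I|).$$

Partition I into clusters N\*(b), for b ∈ C\*, by nearest center.

Call b *far* if d(b,C) ≥ 2ρ. In that case no point of N\*(b) is covered. Otherwise b is *near*, N\*(b) ⊆ J, and a nearest center of C *captures* b.

If x ∈ I is covered, its center in C\* is near. The center a′ that captures it satisfies

$$d(x,a')\le\sqrt{g(x)}+2\sqrt{f(x)},\qquad d(x,a')^2\le g(x)+r(x),\tag{4}$$

where r(x) = g(x)/100 + 404f(x).

**Swap pairs.** Call a center of C *idle* if it captures nothing. We form k weighted pairs (a,b), one for each b ∈ C\*.

- If a captures only b, pair them with weight 1.
- Pair each far b with its own idle center, with weight 1.
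- Pair the remaining centers b with the remaining idle centers, using each idle center at most twice, with weight 1/2.

There are enough idle centers. If p centers b are in the third class, at most p/2 centers capture them. The number of idle centers is thus at least the number of far centers plus ⌈p/2⌉.

In every pair (a,b), the center a captures no center other than b. Define

$$q(a)=\sum_{x\in N(a)\setminus I}(\lambda-g(x))+r(N(a)\cap I),$$

$$\mathrm{gain}(a,b)=g(N^*(b))-24f(N^*(b))-q(a).$$

Here q(a) ≥ 0 pays for dropping N(a)∖I and for reassigning the rest of the cell by (4). If a is idle, then q(a) ≥ loss(a).

Each a has total weight at most 1. Each b has weight 1, except for some near centers, which have weight 1/2. We also have the identity

$$g(I)-\sum_{x\in \mathrm{Cov}\setminus I}(\lambda-g(x))=\Phi-\lambda(m-|I|).$$

It follows that the weighted sum of the gains is at least

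$$\Phi-\lambda(m-|I|)-\tfrac12g(J)-\tfrac1{100}\Phi-428f(I)\ \ge\ 0.49\,\Phi-428\,\Phi'.\tag{5}$$

No multiple of λz is lost here. The pairs of weight 1/2 give up gain only on points of J, and g(J) ≤ Φ.

**Realizing the gains.** Let (a,b) be a pair and let v satisfy sq(N\*(b),v) ≤ 24f(N\*(b)). Swap a for v. Form Y from Cov by dropping N(a)∖I and adding N\*(b). Serve N\*(b) from v and the rest of N(a)∩I by (4). Then y ≤ 1.01Φ+428Φ′ ≤ 2Φ, and y+λ(m−|Y|) ≤ Φ−gain(a,b). So this swap is successful if gain(a,b) ≥ τ.

If a is idle, we can instead swap it for v\* and add the set that defines val(v\*). That set is uncovered. This gives a certificate with y ≤ 3Φ and improvement val(v\*)−q(a). By our assumption,

$$\mathrm{val}(v^*)-q(a)<\tau\qquad\text{for every idle }a.\tag{6}$$

For far b we have val(b) ≥ λ|N\*(b)|−f(N\*(b)). Hence every pair with far b has gain less than τ.

### 4.4 Bounding the gain of a quiet pair

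Define the *size* of a pair as

$$g(N(a))+f(N(a)\cap I)+f(N^*(b))+g(N^*(b)\cap J).$$

The sizes sum to at most 4Φ. If E = k, call every pair *exceptional*. Otherwise call a pair exceptional if one of the following holds:

- its size is at least ελ;
- a is unflagged;
- b is far, and N(a) or N\*(b) is one of the at most e atoms listed in the definition of tidiness.

There are at most E exceptional pairs. The other pairs are *quiet*.

**CLAIM 11.** *A quiet pair has gain(a,b) ≤ 2002·f(N\*(b)).*

PROOF. Since a quiet pair exists, E < k and so τ ≤ λ/2. By Fact 2, every center has loss greater than λ/2, as otherwise moving it to v\* would be successful. Let X = N\*(b) and W = |X|. If W = 0 the gain is at most zero, so assume W ≥ 1.

*Case 1: b is near and a is idle.* Then gain(a,b) ≤ ελ − loss(a) < 0.

*Case 2: a captures b.* We have g(X) < ελ, so X is covered. If N(a) has a point outside I, then q(a) ≥ (1−ε)λ and the gain is negative. So assume N(a) ⊆ I, and let R₀ = ρ/(18√W).

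No other center is within 3R₀ of a. Otherwise we could send N(a)∩X to that center and reassign the rest of the cell by (4), which gives

$$\mathrm{loss}(a)\le 2\varepsilon\lambda+18WR_0^2+404\varepsilon\lambda<\lambda/2 .$$

Hence ball(a,R₀) ⊆ N(a). Take a point x of this ball outside X. Its center in C\* is captured by some a′ ≠ a, so (4) gives 3R₀ < 2R₀+2√f(x). Thus f(x) > λ/(1296W), and there are at most 1296εW < W/10 such points. It follows that |ball(a,R₀)| ≤ 1.1W.

Since d(a,b) = d(b,C), we also have W·d(a,b)² ≤ 2f(X)+2g(X) ≤ 2ελ. Lemma 8 now gives gain(a,b) ≤ g(X) ≤ sq(X,a) ≤ 2002f(X).

*Case 3: b is far.* Let D = N(a)∖I. Then

$$\mathrm{gain}(a,b)\le\lambda(W-|D|)+g(D),\qquad \mathrm{val}(v^*)-q(a)\ge\lambda(W-|D|)-404\varepsilon\lambda .$$

If W < |D| the gain is negative, and W > |D| contradicts (6). So assume W = |D|. The certificate for swapping a with v\* then has improvement at least −404ελ. Two further savings are therefore impossible, as each would make that swap successful.

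- No point outside X is within ρ/2 of b. Adding such a point to X would raise our lower bound on val(b) by at least 3λ/4. The budget in the definition of val is respected because λ ≤ Φ.
- No other center is within ρ/2 of a. Otherwise one point of D could stay in Y at cost less than 0.3λ, saving 0.7λ while keeping y ≤ 4Φ.

By the second statement and (4), N(a)∩I is empty, so N(a) = D. The second statement also shows that N(a) contains every point within ρ/4 of a. All points of N(a) are within ρ/1000 of a, and all points of X are within ρ/1000 of b.

Thus N(a) and X are atoms of equal size. The first contains exactly one center and the second contains none. Neither is on the list, so they do not form an inversion. Since b ∈ X,

$$c(N(a))\le c(X)\le f(X).$$

Apply Lemma 8 to N(a) and its best center v. The hypotheses hold because ball(a,ρ/4) = N(a) and W·d(a,v)² ≤ 4ελ. We obtain gain(a,b) ≤ g(N(a)) ≤ 2002c(N(a)) ≤ 2002f(X). □

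PROOF OF LEMMA 10. By (5) and Claim 11, the exceptional pairs have weighted gain at least 0.49Φ − 2430Φ′ ≥ 0.3Φ. Those with gain less than τ contribute at most Eτ = Φ/10. The others all have b near, and their gains sum to at least Φ/5.

Take one of these pairs and let X = N\*(b). Its gain is positive, so g(X) ≥ 24f(X). At least half of the points v ∈ X have f(v) ≤ 2f(X)/|X|. Each such v satisfies sq(X,v) ≤ 6f(X), and hence gives a successful swap.

Since √g is 1-Lipschitz, each such v also satisfies

$$g(X)\le2|X|g(v)+12f(X),\qquad\text{so}\qquad g(v)\ge \frac{g(X)}{4|X|}.$$

These points therefore carry g-mass at least g(X)/8 ≥ gain(a,b)/8. The clusters are disjoint subsets of J, so the total mass of such points is at least Φ/40 ≥ g(J)/40. □

### 4.5 The final step

PROOF OF LEMMA 2. Lemma 9 bounds the work of steps 1–4, and Search makes at most Kℓ swaps. A swap that lowers Φ keeps the centers distinct. It unflags at most one center and affects at most two atoms. After t iterations the solution is therefore (e₀+2t)-tidy. It is also trivially k-tidy, so a non-final result is O(ℓ)-tidy. Such a result is short, which gives Φ ≥ λ.

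After t iterations, the parameter of Lemma 10 satisfies 10E ≤ c₁(ℓ+t), where c₁ is an absolute constant that does not depend on K. Suppose that the round never becomes final and that Φ > αΦ\*_λ throughout Search. A swap with cost at most 4Φ would be final. So, with high probability, every iteration lowers Φ by at least τ. At the end,

$$\Phi\ \le\ 4500B\prod_{t=0}^{K\ell-1}\Big(1-\frac1{c_1(\ell+t)}\Big)\ \le\ 4500B\,(K+1)^{-1/c_1}.$$

For a sufficiently large constant K this is at most B/2 ≤ αΦ\*_λ, a contradiction. Hence Φ ≤ αΦ\*_λ at some moment of Search, and later iterations do not increase Φ. □

## 5. OTHER RELATED WORK

Replacing outliers by penalties goes back to Charikar, Khuller, Mount and Narasimhan [5]. Chen [6] ran local search with successively larger penalties as one part of his static algorithm for k-median with outliers, and our rising cap follows that idea. Local search on capped costs also underlies the bicriteria results of [10] and of Grunau and Rozhoň [9].

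The swap pairs of Section 4.3 adapt those of Kanungo et al. [14] and Gupta and Tangwongsan [11]. Sampling swap candidates by cost is due to Lattanzi and Sohler [16], building on k-means++ [1].

Lures play the role of the robust centers of Fichtenberger, Lattanzi, Norouzi-Fard and Svensson [7], which are also central to [2]. Inversions address the further possibility that good solutions serve different points. Hierarchies of lazily rebuilt solutions were used without outliers in [3], where the approximation ratio grows with the number of levels. For the k-center objective, dynamic algorithms with outliers are known in doubling metrics [18].

## 6. CONCLUSIONS

We have shown that k-means with exactly z outliers admits a fully dynamic constant-factor approximation with near-optimal update time and polylogarithmic recourse. Single swaps suffice, provided the cap is raised gradually and lures and inversions are repaired between rounds.

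Three questions remain. Can the constants be made small enough for practical use? Can the amortized bounds be made worst-case, and the recourse constant? And can the update time be made sublinear in k+z in Euclidean space, where Proposition 6 does not apply?
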